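# Frequency memory and almost linear convergence of tabu search on rapidly mixing regular neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of iterations that frequency-based convergent tabu search needs to visit all $n$ solutions of a problem. If the neighborhood is symmetric and regular, and its random walk mixes in $n^{o(1)}$ steps, then $n^{1+o(1)}$ iterations suffice, however ties are broken. For unconstrained problems in $p$ binary variables with single-flip moves, this gives $2^{p+O(\sqrt{p\log p})}$. For regular neighborhoods whose mixing time is at most a sufficiently large constant, we show that the worst case over neighborhoods and tie-breaking choices is $n\exp(\Theta(\sqrt{\log n}))$. The upper bound extends to moves biased by the objective function, and to irregular neighborhoods when frequencies are scaled by degree. Under an additional two-step mixing condition, we also bound the imbalance of the frequencies uniformly in time.

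*Keywords:* Tabu search; Frequency memory; Node counting; Cover time; Mixing time

## 1. Introduction

Let $X$ be a set of $n$ solutions and $c$ a real cost function on $X$. The problem of interest is

$$\text{(P)}\qquad \text{Minimize } c(x) \text{ over } x\in X.$$

A neighborhood search for (P) passes from the current solution $x$ to a member of a set $N(x)$, and so traces a walk in the neighborhood graph $G$. When nothing is assumed about $c$, the search is certain to have met an optimum only after it has visited every node. We call the number of steps required for this its *convergence time*.

Glover [1] conjectured that a suitable rule for revisiting solutions makes tabu search finite, and Hanafi [2] proved this for connected symmetric neighborhoods. Glover and Hanafi [3] gave the bound $2^n-1$ for recency memory. They stated the same bound for frequency memory, where the search always moves to a least visited neighbor. Their aim was to reconcile a guarantee of convergence with freedom in the choice of moves.

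What remained unclear was the cost of this freedom relative to plain enumeration. For problems in $p$ binary variables the bound of [3] is doubly exponential in $p$, yet the frequency rule took only $2^p$ steps in the experiments of that paper, which used one fixed way of breaking ties. In general the rule can take $n^{\Omega(\sqrt n)}$ steps, even on trees [4]. The best published upper bound we know for the binary case follows from the estimate $O(n\Delta^q)$ of Akash et al. [5], where $\Delta$ is the maximum degree and $q$ the diameter. It equals $O(2^pp^p)$.

We prove that, on rapidly mixing regular neighborhoods, the cost is a factor $n^{o(1)}$. This class includes the usual moves on binary vectors and permutations. We also prove that the factor cannot be made polylogarithmic throughout the class: for bounded mixing time its worst-case order is $\exp(\Theta(\sqrt{\log n}))$.

The paper is organized as follows. Section 2 states the method and proves the upper bound. Section 3 constructs the matching worst case. Section 4 treats the search after its first passage through $X$. Section 5 relates the results to other exploration rules, and Section 6 discusses their practical meaning. Two appendices complete the proofs of Sections 3 and 4.

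## 2. Almost linear convergence with frequency memory

### 2.1. The method

**Neighborhood assumption (NA).** $G$ is a connected undirected simple graph with $n\ge2$ nodes, minimum degree $\delta$ and maximum degree $\Delta$. Put
$$w(x)=|N(x)|/\delta,\qquad W=\sum_x w(x),\qquad \pi(x)=w(x)/W.$$
Let $P$ be the transition matrix of the simple random walk on $G$, and let $Q=(I+P)/2$. We fix a positive integer $\ell$, called a *mixing time*, such that
$$Q^\ell(x,y)\ge \pi(y)/2\qquad\text{for all }x,y.$$

In a regular graph, $w\equiv1$ and $W=n$. The random walk is used only in the analysis.

**Initialization assumption (IA).** The search starts at any solution $x_0$. Each solution has a fixed real bias $b(x)$, and $\beta=\max b-\min b$.

Let $f_t(x)$ be the number of occurrences of $x$ among $x_0,\dots,x_t$. The *height* of $x$ is
$$h_t(x)=b(x)+f_t(x)/w(x).$$

**Method assumption (MA).** For a fixed tolerance $\sigma\ge0$, the next solution is any $x_{t+1}\in N(x_t)$ with
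$$h_t(x_{t+1})\le \min\{h_t(y):y\in N(x_t)\}+\sigma.$$
We write $s=\sigma+1$.

**Remark 1.** On a regular graph, $b=0$ and $\sigma=0$ give exactly the frequency-based method of [3]. Taking $b=c/\alpha$ with $\alpha>0$ gives the rule that minimizes the penalized cost $c(y)+\alpha f_t(y)$. The choice among the moves allowed by MA may depend on the whole history of the search.

### 2.2. Two estimates

The mean height $\mu_t=\sum_x\pi(x)h_t(x)$ increases by $1/W$ at each step. Let $e_t(x)=h_t(x)-\mu_t$, and write $u_+=\max\{u,0\}$. For $L>0$ define
$$D_t(L)=\sum_x w(x)\,(|e_t(x)|-L)_+,\qquad 
\Phi_t(L)=\frac1{2\delta}\sum_{\text{edges }xy}(|h_t(x)-h_t(y)|-8L)_+^2 .$$
The first quantity measures large deviations from the mean, and the second measures large differences between neighbors. We bound each in terms of the other and then raise the threshold $L$ repeatedly, in the manner of De Giorgi's iteration [6].

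Let $U_t$ be the difference between the largest and smallest values of $h_t$ on $N(x_t)$. The term containing $U_t$ below is needed only for Section 4.

**Lemma 1.** *Let $L\ge s$ and $0\le S\le T$, and suppose $D_t(L)\le D$ for $S\le t\le T$. Then*
$$\Phi_T(L)+\frac1\Delta\sum_{t=S+1}^T(U_t-16L)_+\;\le\;\Phi_S(L)+8s\Big(1+\frac{T-S}{WL}\Big)D .$$

**Proof.** Put $a_t=e_t(x_t)$ and $m_t=\min\{e_t(y):y\in N(x_t)\}$. For $t\ge1$, symmetry gives $x_{t-1}\in N(x_t)$. Together with MA and the monotonicity of $\mu_t$, this yields
$$m_t\le a_{t-1},\qquad a_t\le m_{t-1}+s. \tag{1}$$

Let $\psi(u)=\operatorname{sign}(u)(|u|-8L)_+$, the derivative of the convex function $\frac12(|u|-8L)_+^2$. Step $t$ raises only the height of $x_t$, by $1/w(x_t)$. By convexity,
$$\Phi_t(L)-\Phi_{t-1}(L)\le\frac1{|N(x_t)|}\sum_{y\in N(x_t)}\psi(a_t-e_t(y))\le\psi(a_t-m_t)-\frac{(U_t-16L)_+}{\Delta}. \tag{2}$$
For the last inequality, every term is at most $\psi(a_t-m_t)$, and the term of a highest neighbor is smaller by at least $(U_t-16L)_+$.

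We now make the terms $\psi(a_t-m_t)$ telescope. Let $\Pi_a(u)$ be the point of $[a-4L,a+4L]$ nearest to $u$. (This is the play operator of hysteresis theory [7].) Define
$$\Gamma(a,a')=\Pi_{a'}(\Pi_a(0)).$$
This function has three properties.

(a) It is nondecreasing and 1-Lipschitz in each argument, since $\Pi_a(u)$ is so in both $a$ and $u$.

(b) $\Gamma(a',a)-\Gamma(a,a')=\psi(a-a')$. If the two intervals meet, both compositions give the point of their intersection nearest to $0$. If $a-a'>8L$, they give $a-4L$ and $a'+4L$, respectively. The remaining case is symmetric.

(c) $|\Gamma(a,a')|\le(\max\{|a|,|a'|\}-4L)_+$, since $\Gamma(a,a')$ lies between $\Pi_a(0)$ and $\Pi_{a'}(0)$.

Put $g_t=\Gamma(a_t,m_t)$. By (b), (a) and (1),
$$\psi(a_t-m_t)=\Gamma(m_t,a_t)-g_t\le g_{t-1}-g_t+\big[\Gamma(a_{t-1},a_t)-\Gamma(a_{t-1},a_t-s)\big].$$
The bracket is at most $s$. By (c), it vanishes when $|a_{t-1}|$ and $|a_t|$ are both at most $3L$. Property (c) also gives $|g_S|,|g_T|\le D$. Hence, if $M$ counts the times $t\in[S,T]$ with $|a_t|>3L$,
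$$\sum_{t=S+1}^T\psi(a_t-m_t)\le 2D+2sM. \tag{3}$$

To bound $M$, divide $(S,T]$ into at most $1+2(T-S)/(WL)$ blocks $(t',t'']$ of at most $\lfloor WL\rfloor$ steps. In each block $\mu_{t''}-\mu_{t'}\le L$. A step of the block with $a_t>3L$ adds exactly $1$ to
$$\sum_x w(x)(h_t(x)-\mu_{t''}-L)_+ .$$
This sum is nondecreasing in $t$ and is at most $D$ at time $t''$. A step with $a_t<-3L$ subtracts exactly $1$ from
$$\sum_x w(x)(\mu_{t'}-L-h_t(x))_+ ,$$
which is nonincreasing and is at most $D$ at time $t'$. Thus each block contributes at most $2D$ to $M$. The time $S$ is counted only if $D\ge1$. Therefore $M\le(3+4(T-S)/(WL))D$, and the lemma follows from (2) and (3). □

**Lemma 2.** *For all $t$ and $L>0$, we have $D_t(16\ell L)\le \ell\,\Phi_t(L)/(8L)$.*

**Proof.** We omit the index $t$. Let $\xi_0=x,\xi_1,\dots$ be the walk with matrix $Q$. Jensen's inequality, NA and the triangle inequality give
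$$(|e(x)|-16\ell L)_+\le\sum_y\pi(y)(|h(x)-h(y)|-16\ell L)_+\le2\sum_{i<\ell}\mathbb E\,(|h(\xi_i)-h(\xi_{i+1})|-16L)_+ .$$
Multiply by $w(x)$ and sum over $x$. The measure $w$ is stationary, and $w(x)Q(x,y)=1/(2\delta)$ on edges, so
$$D(16\ell L)\le\frac{2\ell}\delta\sum_{\text{edges }xy}(|h(x)-h(y)|-16L)_+ .$$
Now use $(v-8L)_+\le v^2/(32L)$ with $v=(|h(x)-h(y)|-8L)_+$. □

### 2.3. The convergence bound

Put $\kappa=16\ell$, and for $k\ge1$ define
$$B(k)=2\kappa^4\exp\sqrt{2\ln\kappa\,\ln(2k)} .$$

**Theorem 1.** *Under NA, IA and MA, for every $T\ge0$ and every solution $x$,*
$$|e_T(x)|\le B(W)\max\{s,\ \beta,\ \sqrt{sT/W}\}. \tag{4}$$
*If $b=0$, then $B(W)$ may be replaced in (4) by $B(\min\{W,T+1\})$. In all cases, every solution is visited within*
$$\big\lceil 4(s+\beta)\,W\,B(W)^2\big\rceil$$
*steps.*

**Proof.** Let $L_0$ be the maximum appearing in (4). Put $L_j=\kappa^jL_0$ and $D^{(j)}=\max_{t\le T}D_t(L_j)$. The initial heights differ by at most $\beta+1$, so $\Phi_0(L_j)=0$. Lemmas 1 and 2 give
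$$D^{(j+1)}\le\ell\Big(\frac s{L_j}+\frac{sT}{WL_j^2}\Big)D^{(j)}\le2\ell\kappa^{-j}D^{(j)}\le\kappa^{1-j}D^{(j)}.$$
Hence $D^{(J)}\le\kappa^{-J(J-3)/2}D^{(0)}$ for every $J$.

Let $H$ be the maximum of $|e_t(x)|$ over all $x$ and $t\le T$. Then $D^{(0)}\le kH$ with $k=W$. If $b=0$ and $T+1<W$, this also holds with $k=T+1$. Indeed, in that case $\mu_t<1$, so $|e_t(x)|>L_0$ forces $w(x)<f_t(x)$, and such solutions have total weight at most $T+1$.

Choose $J=3+\lceil\sqrt{2\ln(2k)/\ln\kappa}\,\rceil$. Then $D^{(J)}\le H/2$. Since $w\ge1$, we have $H\le L_J+D^{(J)}$. Therefore $H\le2\kappa^JL_0\le B(k)L_0$, which proves both forms of (4).

Finally, suppose $\theta=T/W\ge4(s+\beta)B(W)^2$. The right side of (4) is then at most $\theta/2$. An unvisited solution would satisfy $-e_T(x)>\theta-\beta\ge\theta/2$, so none exists. □

### 2.4. Binary vectors and permutations

If $\gamma$ is the spectral gap of $P$, then NA holds with $\ell=\lceil(2/\gamma)\ln(2W)\rceil$. A vertex-transitive graph of degree $d$ and diameter $q$ has $1/\gamma\le2dq^2$. Both facts are standard [8, Chapters 12 and 13]. The graphs in (ii) and (iii) below are vertex-transitive, with degree and diameter polynomial in $p$. Substitution in Theorem 1 gives the following.

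**Corollary to Theorem 1.** *Under IA and MA, the convergence time is at most $s+\beta$ times*

(i) *$n^{1+o(1)}$, for regular neighborhoods satisfying NA with $\ell=n^{o(1)}$;*

(ii) *$2^{p+O(\sqrt{p\log p})}$, for $X=\{0,1\}^p$ with single-flip moves;*

(iii) *$p!\,\exp(O(\sqrt p\,\log p))$, for the permutations of $p$ items with swap or insertion moves.*

**Remark 2.** The linear dependence on the tolerance is necessary. Take $b=0$, an integer $\sigma$ and $p\ge3$. The search may then make $\sigma+1$ passes along a Hamiltonian cycle of one half of the cube without entering the other half.

**Remark 3.** Theorem 1 also applies to a search that is stopped early. Suppose $G$ is regular, $b=0$ and $T<n$. Every frequency is then at most $2sB(T+1)$, so at least $(T+1)/(2sB(T+1))$ distinct solutions have been visited.

## 3. A matching worst case

For bounded $\ell$, Theorem 1 gives the bound $n\exp(O(\sqrt{\log n}))$ for the method of [3] on regular graphs. This order is attained.

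**Theorem 2.** *There are constants $\ell_0$ and $c_0>0$, and regular graphs with arbitrarily large $n$ satisfying NA with $\ell=\ell_0$, with the following property. For $b=0$, $\sigma=0$ and suitable choices among ties, the search makes at least $n\exp(c_0\sqrt{\ln n})$ steps before it has visited every solution.*

We first construct the walk in an irregular graph $G^+$. A move is *legal* if it goes to a least visited neighbor. A node is *fresh* if it has frequency zero, so a move to a fresh node is always legal. A legal walk remains legal in every subgraph containing its edges, and we will choose such a subgraph to be regular and rapidly mixing.

The walk has two phases. In the first, it gives a small set of nodes a high frequency, using successively smaller sets and gaining a factor of about $3/2$ each time. In the second, that set hides one solution while the rest of the graph is traversed repeatedly.

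### 3.1. The graph

Fix $J\ge1$. Put $A_0=1$ and $A_{j+1}=\lfloor3A_j/2\rfloor+1$, so that $(3/2)^J\le A_J\le2^J$. Let $\rho=1000A_J^2$ and $m=\rho^{3J+2}$.

The graph contains a clique $K$ of $m^2$ nodes and the following classes. Every node is adjacent to all nodes of its *parent* class.

| Class | Size | Parent |
|---|---|---|
| $V_j$, $0\le j\le J$ | $m^2/\rho^{3j+1}$ | $K$ |
| $R_j$, $0\le j<J$ | $m^2/\rho^{3j+2}$ | $K$ |
| $Y_j$, $0\le j<J$ | $m^2/\rho^{3j+3}$ | $R_j$ |
| $Z_j$, $0\le j<J$ | $m^2/(2\rho^{3j+3})$ | $Y_j$ |
| $\{x^*\}$ | $1$ | $V_J$ |

The remaining nodes belong to disjoint *ramps*, which are listed in Section 3.2. A ramp of length $r\ge1$ has nodes $1,\dots,3r+3$, adjacent when their numbers differ by $1$ or $2$. Its layer $i$ is $\{3i+1,3i+2,3i+3\}$, for $0\le i\le r$. Its other edges are as follows.

- Nodes $1$ and $2$ are adjacent to all of $K$.
- Node $4$ is adjacent to one node of $K$, its *gate*, reserved for this ramp.
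- The last node, or *top*, is adjacent to a specified node, its *target*.
- Each node has a parent class. In a ramp of stage $j$ this is $V_j$, except that in a *tall* ramp the layers $i\ge A_j$ have parent $Y_j$.

A *sweep* of the layers $\ge i$ starts from the top. It moves to node $3r+2$, descends through these layers in steps of two, and returns through their remaining nodes to the top. It adds one visit to each of their nodes. We use ramps in two ways.

*First trip, to level $k$, where $1\le k\le r$.* Visit the gate and then $4,5,\dots,3r+3$. For $i=2,\dots,k$, sweep the layers $\ge i$. Afterwards layer $i$ has frequency $\min\{i,k\}$.

Suppose the parents and the target have frequency at least $k$. The initial moves go to fresh nodes. Sweep $i$ moves to nodes of frequency $i-1$, and no adjacent node has lower frequency. Hence the trip is legal. It may end with a move to any outside neighbor of the top that has frequency $k$.

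*Second trip, after a first trip to level $k$.* From $K$, visit $1,2,\dots,3r+3$. For $i=k+1,\dots,r$, sweep the layers $\ge i$. Afterwards layer $i$ has frequency $i+1$.

Suppose the parent of each layer $i$ has frequencies at least $i+1$, and the target has frequency at least $r+1$. Nodes $1,2,3$ are fresh, and the gate has frequency $1$. During the ascent, a move within layer $i\ge1$ goes to frequency $\min\{i,k\}$, and the preceding layer has just been raised to at least that value. The last node of layer $i$ has no neighbor in the preceding layer. Its neighbors in its own layer have frequency $\min\{i,k\}+1$, so it may move to the next layer. The sweeps are legal as before. The trip may end with a move to any outside neighbor of the top that has frequency $r+1$.

### 3.2. Raising the frequencies of $V_J$

The walk starts in $K$, away from the gates. Each excursion in this phase ends at a fresh node of $K$ that is not a gate. First visit each node of $V_0$ once, directly from $K$.

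Stage $j$, for $0\le j<J$, begins with all of $V_j$ at frequency $A=A_j$. Write $A'=A_{j+1}$. Every first trip below uses a new ramp.

1. Raise each $v\in V_{j+1}$ to $A+1$. Make its first visit directly from $K$. For $k=1,\dots,A$, make a first trip to level $k$ on a ramp of length $k$ with target $v$, move to $v$, and return to $K$.

2. Raise each $y\in Y_j$ to $A$, always returning to $K$ through a fresh node of $R_j$. Make its first visit through a fresh node of $R_j$. For $k=1,\dots,A-1$, reach $y$ by a first trip to level $k$ on a ramp of length $A-1$ with target $y$. When all of $Y_j$ has frequency $A$, make the second trip on each of these ramps, leaving through a node of $V_j$ of frequency $A$.

3. For each $v\in V_{j+1}$ and each $r$ with $A\le r\le A'-2$, take a tall ramp of length $r$ with target $v$. Make a first trip to level $A$. Leave through a node of $Y_j$ of frequency $A$ and a fresh node of $R_j$.

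4. Raise every node of $R_j$ to $A$ by the procedure of step 1, starting from its present frequency.

5. Choose $y\in Y_j$ of frequency $A$. Reach it by a first trip to level $A$ on a ramp of length $A$ with target $y$. Every neighbor of $Y_j$ outside $Z_j$ now has frequency $A$. Alternate between a least visited node of $Z_j$ and a least visited node of $Y_j$, making $A|Z_j|$ visits to each class. All of $Z_j$ then has frequency $A$, and the walk may leave through $R_j$.

6. For $r=A,\dots,A'-2$ in this order, make the second trip on each tall ramp of length $r$. Move to its target, which has frequency $r+1$, and return to $K$.

The conditions for the trips in steps 1–5 hold because $V_j$ has frequencies at least $A$ throughout, and so does $Y_j$ after step 2. After step 5, the frequencies in $Y_j$ differ by at most one and have mean at least $3A/2$. Each is therefore at least $A'-1$, as step 6 requires. The stage ends with all of $V_{j+1}$ at frequency $A'$.

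There are enough nodes for these choices. Each node is the target of at most $A_J$ ramps, and each ramp has at most $3A_J$ nodes. Thus the ramps of stage $j$ contain at most $|V_j|/100$ nodes, and the tall ones at most $|Y_j|/100$. This provides the exits in steps 2 and 3 and the node $y$ in step 5. At most $(A+2)|Y_j|<|R_j|$ fresh nodes of $R_j$ are needed in steps 2 and 3. Finally, at most $m^2/500$ nodes lie outside $K$. Every excursion visits one of them for the first time and uses at most two nodes of $K$.

At the end of this phase, $V_J$ has frequency $A_J$ and $x^*$ is fresh.

### 3.3. Traversing the rest of the graph

We continue with rounds $k=0,\dots,A_J-1$. Call a node *ordinary* if it is neither $x^*$ nor in a class $Z_j$. A *$k$-node* is an ordinary node of frequency $k$.

At the start of round $k$, all ordinary nodes will have frequency at least $k$. A move to a $k$-node is then legal from any ordinary node outside $V_J$ and the classes $Y_j$. The round consists of the following steps, with each excursion returning to a $k$-node of $K$.

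1. While some $Y_j$ contains a $k$-node, enter that node through a $k$-node of $R_j$. As long as $Z_j$ has a node of frequency below $k$, move to a least visited node of $Z_j$ and then to a least visited node of $Y_j$. It is then legal to leave through a $k$-node of $R_j$.

2. Visit each remaining $k$-node of the classes $R_j$ and $V_j$ directly from $K$.

3. In each ramp the frequencies are constant on layers and nondecreasing, so its $k$-nodes form an initial set of layers. If this set is nonempty, enter at node $1$, ascend through its odd nodes, and descend through its even nodes to node $2$.

4. Visit the remaining $k$-nodes of $K$.

Step 1 involves $Y_j$ only when $k\ge A_j$. In that case all but at most one of the nodes of $R_j$ are $k$-nodes at the start of the round, and at most $2|Y_j|$ are needed. There are also enough $k$-nodes in $K$, since a round has at most $m^2/500$ excursions.

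Each round leaves all ordinary nodes at frequency at least $k+1$, and all of $K$ at exactly $k+1$. No round enters $V_J$, so $x^*$ stays fresh.

**Proof of Theorem 2.** The walk makes at least $A_Jm^2-1\ge A_Jn/2$ steps without visiting $x^*$. Since $\ln n=O(J^2)$ and $A_J\ge(3/2)^J$, this is at least $n\exp(c_0\sqrt{\ln n})$ for some $c_0>0$ and all large $J$. Lemma 3 in Appendix A supplies a regular spanning subgraph that contains the walk and has mixing time bounded by an absolute constant. □

## 4. Long-term behavior of the memory

The bound (4) grows like $\sqrt T$. This growth can be removed if the walk that takes two steps at a time also mixes rapidly.

**Neighborhood assumption (NA′).** NA holds, and $P^{2\ell}(x,y)\ge\pi_C(y)/2$ for all $x,y\in C$. Here $C$ is either side of $G$ if $G$ is bipartite, and $C=X$ otherwise. The distribution $\pi_C$ is $\pi$ conditioned on $C$.

A connected vertex-transitive graph satisfies NA′ with $\ell=O(dq^2\log n)$. In the bipartite case this follows from the gap bound of Section 2.4 and the symmetry of the spectrum. Otherwise, apply that bound to the bipartite double cover, whose diameter is at most $3q+1$.

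In a bipartite graph, adding a constant to $b$ on one side changes no decision of the search. In this section we normalize $b$ to have the same $\pi_C$-mean on both sides, and compute $\beta$ after doing so. Put
$$\lambda=640\Delta\ell^2,\qquad J=\big\lceil\sqrt{\ln(4W)/\ln\lambda}\,\big\rceil,\qquad\Lambda=\lambda^J .$$
Thus $\Lambda=n^{o(1)}$ whenever $\Delta$ and $\ell$ are $n^{o(1)}$.

**Theorem 3.** *Under NA′, IA and MA, with $b$ normalized as above,*
$$|e_t(x)|\le s\Lambda^{20}\qquad\text{for all }x\text{ and all }t\ge\beta W\Lambda^{14}.$$
*From that time on, every sequence of more than $2s\Lambda^{20}W$ consecutive steps visits every solution.*

**Proof.** We use Lemma 4 of Appendix B. It states that if $H\ge4s\Lambda^{10}$ bounds all deviations throughout a time interval of length $\Lambda^7HW$, then $H/2$ bounds them at its end.

Let $H=\max\{s\Lambda^{20},\beta\Lambda^6\}$. We have $2\kappa^4\le\Lambda^4$ and $\ln\Lambda\ge\sqrt{\ln\lambda\,\ln(4W)}$, so $B(W)\le\Lambda^6$. Theorem 1 therefore gives $|e_t|\le H$ for $t\le\lceil\Lambda^7HW\rceil$. A step changes each deviation by at most $1$. Lemma 4 and induction now give $|e_t|\le H$ for all $t$.

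If $H=s\Lambda^{20}$, the first assertion is proved. Otherwise, note that a bound $H'\ge s\Lambda^{20}$ valid from time $t_0$ on implies the bound $H'/2$ from time $t_0+\Lambda^7H'W$ on. Repeated halving reaches $s\Lambda^{20}$ by time $2\Lambda^7HW\le\beta W\Lambda^{14}$.

The second assertion follows because the deviation of a solution decreases by $1/W$ at every step that does not visit it. □

**Remark 4.** For a regular neighborhood and $b=0$, Theorem 3 gives $|f_t(x)-(t+1)/n|\le s\Lambda^{20}$ at all times. With $b=c/\alpha$, the penalized cost $c+\alpha f_t$ becomes and stays constant up to an error $\alpha s\Lambda^{20}$, on each side separately in the bipartite case.

## 5. Comparisons with other approaches

Rules that keep their memory on edges are better understood. Both the least-used-edge rule [9] and the rotor-router [10] cover a graph in a time of the order of its number of edges times its diameter. The rotor-router has worst case $\Theta(n\log^2n)$ on the cube [11]. Holroyd and Propp [12] bound its visit discrepancies uniformly in time, and Ding and Anantharam [13] obtain discrepancy $O(\sqrt{\log t})$ for a randomized rule based on transition counts. The rotor-router and the rule of [13] balance the departures from each node separately. Solution frequencies do not enforce such a balance, since a visit from one neighbor affects the decisions of all the others.

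The frequency rule is known in robotics as node counting [4,5]. With random ties it is the limit of infinite repulsion of the "true" self-avoiding walk. Simulations by Grassberger [14] on two-dimensional tori indicate nearly linear cover times and a height variance bounded in time. Doshi, Hu and Eun [15] prove limit theorems for a randomized rule based on node counts. The sum of squared height differences is a familiar quantity for self-repelling processes, where it defines stationary Gaussian fields [16]. Lemma 1 concerns a truncated form of that sum. Its essential feature is that errors are charged only to visits far from the mean height.

Under NA, a random walk covers a regular graph in expected time $O(\ell n\log n)$. For $\ell=n^{o(1)}$, Theorem 1 shows that frequency memory comes within a factor $n^{o(1)}$ of this on every run. Theorem 2 shows that its worst runs can lose more than any power of $\log n$.

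## 6. Practical considerations

If enumeration is the only goal, the tabu tree search of [3] achieves it in fewer than $2n$ steps. That method prescribes every move to a previously visited solution. Under MA, such moves may be guided by the cost function or by any other heuristic, and Theorem 1 bounds the price of doing so by a factor linear in $s+\beta$.

The results have limits. They concern frequencies of complete solutions, as in [3], and do not cover attribute memory or recency memory. The constants are large. The bounds are weak for slowly mixing graphs, and they do not address Koenig's question about unscaled node counting on grids [17]. The graphs of Theorem 2 have large degree, and the walk uses unfavorable ties. We do not know whether $2^pp^{O(1)}$ steps always suffice on the cube.

Our main conclusions are: (1) on rapidly mixing regular neighborhoods, frequency memory matches enumeration up to a factor $n^{o(1)}$, whatever ties are chosen; (2) for mixing time at most a sufficiently large constant, the worst-case factor is $\exp(\Theta(\sqrt{\log n}))$; (3) under two-step mixing, the memory remains balanced for all time.

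## Appendix A. A regular graph containing the slow walk

We use the notation of Section 3.

**Lemma 3.** *Let $d=8m$. The graph $G^+$ has a $d$-regular spanning subgraph that contains the walk of Section 3 and satisfies NA with an absolute constant $\ell_0$.*

**Proof.** Nodes outside the classes $Y_j$ are visited at most $A_J$ times. A node of $Y_j$ is entered from outside $Z_j$ at most $2A_J$ times. Entries from $Z_j$ average at most $A_J/2$ per node, and frequencies in $Y_j$ differ by at most one at the end of the walk. Thus every frequency is at most $4A_J$, and the walk uses at most $8A_J\le d/100$ edges at each node.

Start with these edges. Arrange $K$ as an $m\times m$ array and add all edges within rows and columns. This adds fewer than $d/4$ edges at each node of $K$.

Next process the nodes outside $K$, children before parents. Join each to new neighbors in its parent class until its degree is $d$. Always choose an available neighbor that has so far received the fewest edges in this process.

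Every parent class $C$ has at least $\rho m\ge100d$ nodes, and at most $0.51|C|$ nodes have parent $C$. Fewer than $d$ nodes of $C$ are unavailable at any choice. Hence a node of $C$ receives at most
$$1+\frac{0.51|C|\,d}{|C|-d}\le1+0.52d$$
edges. Each node outside $K$ therefore has degree at most $0.6d$ when its turn comes, and ends with at least $0.4d$ neighbors in its parent class. At most $|K|/500$ nodes have parent $K$, so the same calculation leaves all degrees in $K$ at most $d/3$.

Now add edges between nonadjacent nodes of $K$ of degree below $d$, for as long as possible. Call these edges *spare*. The nodes still deficient form a clique, so there are at most $d$ of them. There are consequently at least $(m^2-d)d/3>2(d+1)d$ spare edges.

The total deficiency is even. While it is positive, choose two deficient nodes $u,v$, taking $u=v$ if only one remains. Some spare edge $yy'$ has neither end equal or adjacent to $u$ or $v$. Replace it by spare edges $uy$ and $vy'$. This reduces the deficiency by two, so the process ends with a $d$-regular simple graph.

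It remains to bound the mixing time. From a node outside $K$, the walk $Q$ moves to the parent class with probability at least $1/5$. Every chain of parents reaches $K$ in at most three steps. The row and column edges give $Q^2(u,v)\ge1/(4d^2)$ for all $u,v\in K$. With $\varepsilon=1/32000$, it follows that
$$Q^5(x,v)\ge\varepsilon/m^2\qquad\text{for all }x\text{ and all }v\in K.$$
Since $Q$ is symmetric, $Q^{10}(x,y)\ge\varepsilon^2/m^2\ge\varepsilon^2/n$ for all $x,y$. Therefore $Q^{10k}(x,y)\ge(1-(1-\varepsilon^2)^k)/n$, which is at least $1/(2n)$ for a constant $k$. □

## Appendix B. Halving the deviations

We use the assumptions and notation of Section 4.

**Lemma 4.** *Let $H\ge4s\Lambda^{10}$ and $T\ge\Lambda^7HW$. If $|e_t(x)|\le H$ for all $x$ and all $t\in[T-\Lambda^7HW,T]$, then $|e_T(x)|\le H/2$ for all $x$.*

**Proof.** Put $\tau=\lceil3HW\rceil$. For $0\le j\le J$ define
$$L_j=\frac{\lambda^jH}{4\Lambda},\qquad I_j=[T-(J-j)\Lambda^6\tau,\ T],\qquad D^{(j)}=\max_{t\in I_j}D_t(L_j).$$
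Since $4J\le\Lambda$, the interval $I_0$ lies in the interval of the hypothesis. We will prove
$$D^{(j+1)}\le D^{(j)}/\Lambda. \tag{5}$$
As $D^{(0)}\le WH$ and $\Lambda^J\ge4W$, this gives $|e_T(x)|\le L_J+D^{(J)}\le H/2$.

Fix $j<J$, and write $L=L_j$ and $D=D^{(j)}$. Then $4L\le H\le4\Lambda L$ and $s\le L/\Lambda^9$. For $L'\ge L$ and $t\in I_j$,
$$\Phi_t(L')\le H\,D_t(L'). \tag{6}$$
Indeed, the squared term of an edge $xy$ is at most $2H[(|e_t(x)|-L')_++(|e_t(y)|-L')_+]$. Moreover, when Lemma 1 is applied at threshold $L'$ on a subinterval of $I_j$, its last term is at most
$$8s(1+4\Lambda^8)D\le40LD/\Lambda\le LD. \tag{7}$$

*Choice of a block.* Call step $t$ *rough* if $U_t>17L$, and *smooth* otherwise. By Lemma 1, (6) and (7), the number of rough steps after the start of $I_j$ is at most $\Delta(H+L)D/L\le5\Lambda\Delta D$. One of the first $\Lambda^6$ blocks of $\tau$ steps therefore has at most $5\Delta D/\Lambda^5$ rough steps. Let $t^*$ be its last time, so that $I_{j+1}\subseteq[t^*,T]$.

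Let $F$ consist of the solutions with more than $L$ rough visits in this block, together with their neighbors. Since $w\le\Delta$,
$$w(F)\le10\Delta^3D/(\Lambda^5L). \tag{8}$$

*Heights around a solution $x\notin F$.* We claim that the values of $h_{t^*}$ on $N(x)$ differ by at most $38\Delta L$.

During the block, every height rises by at least $3H-2H>L$. Hence $x$ has a smooth visit in the block. Let $t_1$ be the last one. At time $t_1$ the heights on $N(x)$ differ by at most $17L$, and between $t_1$ and $t^*$ the height of $x$ rises by at most $L$.

Take $y\in N(x)$. If $y$ has no smooth visit in $(t_1,t^*]$, its height rises by at most $L$ in that interval. Otherwise let $t_2$ be the first such visit, which is preceded in the interval by at most $L$ visits to $y$. At time $t_2$, every $z\in N(y)$ has height at least $h_{t_2}(x)-17L$. Since $x\in N(y)$, each departure from $y$ at a time in $[t_2,t^*)$ selects a height at most $h_{t_2}(x)+L+\sigma$. Thus $z$ receives at most
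$$w(z)(18L+\sigma)+1\le19L\Delta/\delta$$
of these departures. Summing over $z$ shows that $y$ has at most $1+19\Delta L\,w(y)$ visits in $[t_2,t^*]$. Its total rise after $t_1$ is therefore at most $L+1+19\Delta L\le21\Delta L$. This proves the claim.

*Deviations at time $t^*$.* Put $L'=40\Delta\ell L$. In a bipartite graph the search alternates between the sides, so each $\pi_C$-mean of $h_t$ is within $1$ of $\mu_t$.

Let $\xi_0=x,\xi_1,\dots$ be the walk with matrix $P$, started at any solution $x$. If $\xi_1,\xi_3,\dots,\xi_{2\ell-1}$ avoid $F$, the claim gives $|h_{t^*}(\xi_0)-h_{t^*}(\xi_{2\ell})|\le38\Delta\ell L\le L'-1$. In all cases this difference is at most $2H$. Jensen's inequality and NA′ yield
$$(|e_{t^*}(x)|-L')_+\le4H\sum_{i<\ell}\Pr(\xi_{2i+1}\in F).$$
Summing with the stationary weights $w(x)$ and using (8), we obtain
$$D_{t^*}(L')\le4H\ell\,w(F)\le160\,\ell\Delta^3D/\Lambda^4 .$$

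Finally, let $t\in I_{j+1}$. Apply Lemma 1 on $[t^*,t]$ at threshold $L'$, and then Lemma 2. Since $16\ell L'=L_{j+1}$, inequalities (6) and (7) give
$$D_t(L_{j+1})\le\frac{H\,D_{t^*}(L')+40LD/\Lambda}{320\Delta L}\le\Big(\frac{2\ell\Delta^2}{\Lambda^3}+\frac1{8\Lambda}\Big)D\le\frac D\Lambda .$$
This proves (5). □
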